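# A Short Proof of Fast Convergence of Proximal Methods under Constant Nullspace Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized estimators in high dimensions minimize objectives that are flat along a large subspace. Yen, Hsieh, Ravikumar and Dhillon showed that Proximal Gradient still converges at a global linear rate when the loss satisfies Constant Nullspace Strong Convexity (CNSC) and the regularizer is a decomposable norm. We give a short, self-contained proof of their theorem with the same constants. We expand one square, apply a scalar inequality in each block, and check a convex inequality at finitely many vertices. This shows that the distance to the optimal set contracts at every step, without tracking the active set, comparing objective values or quoting an error bound. The three cases of the original statement then take a few lines. So does the quadratic convergence of Proximal Newton.

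## 1 Introduction

When a statistical model has more parameters than samples, its loss is usually not strongly convex, and the general theory of first-order methods promises only sublinear convergence. Yet the loss often depends only on the projection of the parameter onto a fixed subspace, and is strongly convex there. Yen, Hsieh, Ravikumar and Dhillon [1] named this property CNSC. Their main result [1, Theorem 2] is that it gives global linear convergence of the Proximal Gradient method (Prox-GD) for decomposable norms, such as the $\ell_1$ and group-$\ell_1$ norms.

Their proof describes the optimal set as a polyhedron, invokes Hoffman's bound [2], and sorts the iterates by whether they have found the optimal active set. Its descent inequality controls one part of the error at the old iterate and the other part at the new one, so two steps have to be combined. A second line of work goes through error bounds and quadratic growth. Tseng [3] proved an error bound for the group norm, and Zhou and So [4] and Drusvyatskiy and Lewis [5] simplified the theory. The shortest earlier route we know is assembled from this line. One describes the optimal set and establishes regularity of the group norm [4, Proposition 1 and Section 4.3]. One then deduces quadratic growth from a Hoffman-type bound [5, Section 4], and converts growth into contraction using the Beck–Teboulle inequality [6, Lemma 2.3], as in [7, Theorem 3] and [8]. That route does not by itself give the constants of [1].

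In this paper we work directly with the equation satisfied by the error. The gradient step acts on the error as a *symmetric* matrix, so it can be moved from the old error to the new one inside an inner product. As a result, one square controls both parts of the error at the same iterate. It also shows that all optimal solutions have the same projection. We measure the error by one piecewise affine residual that is valid for every active set, and compare it with the distance to the optimal set by checking vertices. Only basic facts about subgradients and polytopes are assumed.

Several ingredients are not new. The averaged Hessian, the use of the distance as a potential, and the margin argument for part (a) below come from [1]. Lemma 1 is a close relative of the Beck–Teboulle inequality, and Lemma 2 is an explicit form of the regularity of the group norm used in [4]. Lemma 3 is a special case of known results [2, 9], [10, Theorem 5], and its proof is the folklore vertex argument for sharpness of linear programs. Our contribution is the choice of square and residual that makes these pieces short and removes the steps between them.

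Section 2 sets up the two methods and states the basic inequality. Sections 3 and 4 treat Prox-GD and Proximal Newton. Theorems are numbered as in [1], and the three lemmas are proved in the appendix.

## 2 Preliminaries

Consider the problem

$$\min_{x\in\mathbb R^d}\ F(x)=h(x)+f(x),$$

with $h$ convex and $f$ convex and twice differentiable. Write $g=\nabla f$, $H=\nabla^2 f$, and $|\cdot|$ for the Euclidean norm. The optimal set $\bar{\mathcal X}$ consists of the points $p$ with $-g(p)\in\partial h(p)$.

### 2.1 Constant Nullspace Strong Convexity

In matrix form, the hypotheses of [1] are as follows.

**Assumption 1** (CNSC). *There are an orthogonal projection $P$ and constants $m,M>0$ such that, for all $x$,*

$$f(x)=f(Px),\qquad mP\preceq H(x)\preceq MI .$$

In particular $g(x)=g(Px)$ and $H(x)=H(Px)=PH(x)P$. For any two points $x,p$,

$$g(x)-g(p)=\tilde H\,(x-p),\qquad \tilde H=\int_0^1H\big(p+s(x-p)\big)\,ds, \tag{1}$$

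where $\tilde H$ is symmetric and $mP\preceq\tilde H\preceq MI$.

### 2.2 Proximal Gradient Method

Prox-GD maps $x=x_t$ to

$$y=x_{t+1}=\arg\min_w\ h(w)+\frac M2\Big|w-x+\frac{g(x)}M\Big|^2 .$$

Equivalently, $\rho=M(x-y)-g(x)$ belongs to $\partial h(y)$. Fix $p\in\bar{\mathcal X}$ and put

$$e=x-p,\qquad e_+=y-p,\qquad r=\frac{\rho+g(p)}M,\qquad W=I-\frac{\tilde H}M .$$

By (1) and monotonicity of $\partial h$,

$$We=e_++r,\qquad \langle r,e_+\rangle\ge0. \tag{2}$$

Since $0\preceq W\preceq I$, we also have

$$W^2\preceq W\preceq I-\frac mMP. \tag{3}$$

Expanding $|e-We_+|^2\ge0$ now gives our basic inequality.

**Lemma 1** (One-Step Inequality).

$$|e|^2-|e_+|^2\ \ge\ \frac mM|Pe_+|^2+2\langle r,e_+\rangle .$$

Both terms on the right are nonnegative. Hence the iterates are bounded, and their distance to $\bar{\mathcal X}$ never increases.

**Theorem 1** (Uniqueness). *The vectors $\bar z=Pp$ and $\bar\rho=-g(p)$ are the same for all $p\in\bar{\mathcal X}$.*

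*Proof.* If $x$ is also optimal, then $y=x$ and the left side of Lemma 1 vanishes. So $Px=Pp$, and hence $g(x)=g(p)$. $\square$

### 2.3 Proximal Newton Method

A full Proximal Newton step takes $x_{t+1}$ to be any minimizer over $w$ of

$$h(w)+\langle g(x_t),w-x_t\rangle+\tfrac12\langle w-x_t,H_t(w-x_t)\rangle,\qquad H_t=H(x_t).$$

We need only its optimality condition,

$$-g(x_t)-H_t(x_{t+1}-x_t)\in\partial h(x_{t+1}). \tag{4}$$

## 3 Linear Convergence of Proximal Gradient Method

Throughout this section $h=\lambda\|\cdot\|$, where $\lambda>0$ and the norm is of the following kind.

**Definition 1** (Decomposable Norm). *Let $\mathbb R^d$ be the orthogonal direct sum of subspaces $\mathcal M_1,\dots,\mathcal M_J$, and let $x^j$ be the component of $x$ in $\mathcal M_j$. The associated decomposable norm is $\|x\|=\sum_j|x^j|$. Its subgradients at $x$ are the vectors $v$ with $|v^j|\le1$ for all $j$ and $v^j=x^j/|x^j|$ whenever $x^j\ne0$.*

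This is the class in [1, Definition 1]. There one writes each nonzero block as $x^j=c_ja_j$, and requires that $\|x\|=\sum_jc_j$ and that every subgradient have $j$-th component $a_j$. For $x\in\mathcal M_j$, the identity $\langle v,x\rangle=\|x\|$ then forces $|a_j|=1$, so $c_j=|x^j|$.

The loss is strongly convex on the range of $P$, hence bounded below. Thus $F$ is coercive, and $\bar{\mathcal X}$ is nonempty, closed and convex. Let

$$D_t=\operatorname{dist}(x_t,\bar{\mathcal X}),\qquad u=\bar\rho/\lambda,$$

so that $u\in\partial\|p\|$ for every optimal $p$. Let $R$ be an upper bound on all $\|x_t\|$. As in [1], any bound may be used, and we choose one with $R\ge\lambda/M$. Remark 1 covers smaller choices.

With $s_+=\max(s,0)$, define the residual $\Phi$ by

$$N(x)^j=x^j-\langle u^j,x^j\rangle_+\,u^j,\qquad \Phi(x)=\big(Px-\bar z,\ \kappa N(x)\big),\qquad \kappa^2=\frac{\lambda^2}{mMR^2}.$$

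The map $\Phi$ is *piecewise affine*: it is affine on each of finitely many closed polyhedra that cover $\mathbb R^d$.

**Lemma 2** (Residual).

1. *If $\|y\|\le R$, $v\in\partial\|y\|$ and $p\in\bar{\mathcal X}$, then $|N(y)|^2\le2R\,\langle v-u,\,y-p\rangle$.*
2. *Every zero of $\Phi$ lies in $\bar{\mathcal X}$.*

The second property is enough for $\Phi$ to control the distance to $\bar{\mathcal X}$.

**Lemma 3** (Vertex Bound). *Let $\Phi:\mathbb R^d\to\mathbb R^k$ be piecewise affine, with all its zeros in a nonempty convex set $X$. For every bounded set there is $C>0$ such that $\operatorname{dist}(x,X)\le C|\Phi(x)|$ on that set.*

It remains to recall the constants of [1]. Put

$$\bar{\mathcal E}^+=\{j:|u^j|=1\},\qquad d_\lambda=\min_{j\notin\bar{\mathcal E}^+}\lambda\,(1-|u^j|)\in(0,\lambda],$$

with $d_\lambda=\lambda$ if there is no such $j$. The cases of the theorem depend on the condition

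$$\exists j\notin\bar{\mathcal E}^+:\ x^j\ne0\qquad\text{or}\qquad\exists j\in\bar{\mathcal E}^+:\ \langle u^j,x^j\rangle<0, \tag{5}$$

which is (16) in [1]. Let $\theta>0$ be any constant such that

$$D_t\le\theta\,|\Phi(x_t)|\quad\text{whenever $x_t$ does not satisfy (5).} \tag{6}$$

Lemma 3 shows that one exists. Where (5) fails, $N(x)$ equals $x$ minus its projection onto $\operatorname{span}\{u^j:j\in\bar{\mathcal E}^+\}$. So (6) is exactly inequality (24) of [1], and the Hoffman constant $\theta(\bar{\mathcal X})$ used there is an admissible choice.

**Theorem 2** (Linear Convergence of Prox-GD). *Let Assumption 1 hold and let $x_0\notin\bar{\mathcal X}$. There is $\gamma>0$ such that*

$$D_{t+1}^2\le\frac{D_t^2}{1+\gamma}\qquad\text{for every }t\ge0. \tag{7}$$

*Moreover, with $\alpha=d_\lambda^2/(M^2D_0^2)$ and $\beta=m/(M\theta^2)$:*

*(a) If $x_{t+1}$ satisfies (5), then $D_{t+1}^2\le(1-\alpha)D_t^2$.*

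*(b) If $t\ge1$ and $x_t$ satisfies (5), then $D_{t+1}^2\le(1-\alpha)D_{t-1}^2$.*

*(c) If $x_{t+1}$ does not satisfy (5), then $D_{t+2}^2\le D_{t+1}^2\le D_t^2/(1+\beta)$.*

Parts (a)–(c) contain the three assertions of [1, Theorem 2]. In (c), the factor $1/(1+\beta)$ is gained in one step rather than two.

*Proof.* Use the notation of Section 2.2, with $p$ the optimal point nearest to $x_t$. Then $|e|=D_t$, $|e_+|\ge D_{t+1}$, and $r=\frac\lambda M(v-u)$ with $v=\rho/\lambda\in\partial\|y\|$. Lemmas 1 and 2, together with $\lambda/(MR)\le1$, give

$$D_t^2-D_{t+1}^2\ \ge\ \frac mM|Py-\bar z|^2+\frac{\lambda}{MR}|N(y)|^2\ \ge\ \frac mM|\Phi(x_{t+1})|^2. \tag{8}$$

Lemma 3, applied to the bounded set of iterates, turns this into (7) with $\gamma=m/(MC^2)$. Using (6) instead gives (c).

For (a), let $j$ be a block at which $y$ satisfies (5). Then $y^j\ne0$, so $v^j=y^j/|y^j|$, and either alternative in (5) gives $\langle u^j,v^j\rangle\le1-d_\lambda/\lambda$. Hence $|v-u|\ge\langle v^j-u^j,v^j\rangle\ge d_\lambda/\lambda$, that is, $|r|\ge d_\lambda/M$. By (2), (3) and $D_t\le D_0$,

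$$D_t^2\ \ge\ |We|^2\ \ge\ |e_+|^2+|r|^2\ \ge\ D_{t+1}^2+\frac{d_\lambda^2}{M^2}\ \ge\ D_{t+1}^2+\alpha D_t^2 .$$

Part (b) is (a) at the previous step, followed by $D_{t+1}\le D_t$. $\square$

**Remark 1.** Parts (a) and (b) do not involve $R$. If one prefers to define $\theta$ using a bound $R<\lambda/M$, the two-step conclusion of (c), which is what [1] asserts, still holds. Here we add two steps, as [1] does. By (2) and (3), every step satisfies $|e|^2-|e_+|^2\ge|r|^2+\frac mM|Pe|^2$. If $y=x_{t+1}$ does not satisfy (5), then $|N(y)^j|$ is the distance from $y^j=|y^j|v^j$ to the ray $\mathbb R_+u^j$, so $|N(y)|\le R|v-u|$. Keeping the first term at step $t$ and the second at step $t+1$ gives

$$D_t^2-D_{t+2}^2\ \ge\ \frac mM|\Phi(y)|^2\ \ge\ \beta D_{t+1}^2\ \ge\ \beta D_{t+2}^2 .$$

## 4 Quadratic Convergence of Proximal Newton Method

Pairing the optimality conditions with the new error also handles Proximal Newton, for any convex $h$. This is the classical Newton estimate (see [11] for the strongly convex composite case), read on the range of $P$. It requires no proximal operator for a singular metric.

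**Theorem 3** (Quadratic Convergence of Prox-Newton). *Let Assumption 1 hold, let $\bar{\mathcal X}\neq\emptyset$, and let $H$ be $L_H$-Lipschitz in operator norm. Every full Proximal Newton step satisfies*

$$|Px_{t+1}-\bar z|\le\frac{L_H}{2m}\,|Px_t-\bar z|^2 .$$

*Proof.* Take $p\in\bar{\mathcal X}$, $e=x_t-p$ and $e_+=x_{t+1}-p$. By (1), the subgradient in (4) minus the subgradient $-g(p)\in\partial h(p)$ equals $(H_t-\tilde H)e-H_te_+$. Its inner product with $e_+$ is nonnegative, so

$$m|Pe_+|^2\le\langle e_+,H_te_+\rangle\le\langle Pe_+,(H_t-\tilde H)Pe\rangle\le\frac{L_H}2|Pe|^2\,|Pe_+| .$$

The last step integrates the bound $\|H(Px_t)-H(Pp+sPe)\|_{\rm op}\le L_H(1-s)|Pe|$ over $s\in[0,1]$. If $Pe_+\ne0$, divide by $m|Pe_+|$. Otherwise the claim is trivial. $\square$

## Appendix

### A Proof of Lemma 1

By symmetry of $W$ and (2), $\langle e,We_+\rangle=\langle We,e_+\rangle=|e_+|^2+\langle r,e_+\rangle$. By (3), $|We_+|^2\le|e_+|^2-\frac mM|Pe_+|^2$. Therefore

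$$0\le|e-We_+|^2\le|e|^2-|e_+|^2-2\langle r,e_+\rangle-\frac mM|Pe_+|^2.\qquad\square$$

### B Proof of Lemma 2

Let $s=\langle u^j,y^j\rangle_+$. Since $|u^j|\le1$, we have $0\le s\le|y^j|$. If $\|y\|\le R$, then

$$|N(y)^j|^2=|y^j|^2-2s^2+s^2|u^j|^2\le|y^j|^2-s^2\le2R\big(|y^j|-\langle u^j,y^j\rangle\big).$$

Summing over $j$ and using $\|y\|=\langle v,y\rangle$ gives $|N(y)|^2\le2R\langle v-u,y\rangle$. The first claim follows because $\langle v-u,p\rangle=\langle v,p\rangle-\|p\|\le0$.

Now let $y$ be any zero of $\Phi$. In each block $y^j=su^j$, with $s\le|y^j|$ and $|u^j|\le1$. If $y^j\ne0$, this forces $u^j=y^j/|y^j|$, so $u\in\partial\|y\|$. Since $Py=\bar z$, we get $-g(y)=\lambda u\in\partial h(y)$, and $y$ is optimal. $\square$

### C Proof of Lemma 3

Cut a cube containing the bounded set into finitely many polytopes, on each of which $\Phi$ is affine and no coordinate $\Phi_i$ changes sign. Then $\sigma=\sum_i|\Phi_i|$ is affine on each polytope. There are finitely many vertices, and any vertex with $\sigma=0$ lies in $X$. So some $c>0$ makes $\operatorname{dist}(\cdot,X)-c\sigma$ nonpositive at every vertex. This function is convex on each polytope, so it is nonpositive on the whole cube. Since $\sigma\le\sqrt k\,|\Phi|$, we can take $C=c\sqrt k$. $\square$
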